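# A Short Proof of the Coreset Theorem for Sphere Fitting

Claude

*Autonomous unpublished manuscript*

**Abstract:** Epstein and Feldman stated that $n$ points in $\mathbb{R}^d$ have a weighted subset of size $O(d^2\log^2 n\,\log(1/\delta)/\varepsilon^2)$ that preserves the sum of distances to every sphere within a factor $1\pm\varepsilon$, and that it can be found with failure probability $\delta$. We give an elementary proof for unweighted input, with size $O(d\log n\,(d\log n+\log(1/\delta))/\varepsilon^2)$ and $O(dn^2)$ real arithmetic operations. The algorithm orders the points by accumulating their leverage scores, then samples the $j$-th point with probability proportional to $1/j$. The analysis needs only double counting, Bernstein's inequality and the standard count of halfspaces. The same proof covers weighted input, with the first factor $\log n$ replaced by $\log W$, where $W$ is the total weight divided by the smallest weight. Our algorithm differs from the original one. Two examples show that the original algorithm can fail and that some dependence on the weights is unavoidable.

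**Keywords:** sphere fitting; coresets; sensitivity sampling; leverage scores

## 1. Introduction

Fitting a sphere to measured points is a basic task in vision and metrology. A robust measure of fit for a set $P\subseteq\mathbb{R}^d$, a center $x$ and a radius $r$ is

$$\sum_{p\in P}\big|\,\|p-x\|-r\,\big|.$$

Minimizing this sum is the *median-sphere* problem. The sum is not convex in $(x,r)$, so it is useful to replace $P$ by a small summary before optimizing. The main theorem of Epstein and Feldman [1, Theorem 2] gives the size and construction time of such a summary. This paper proves those bounds by a short, self-contained argument.

### 1.1. Related Work

#### 1.1.1. Median-Sphere

Har-Peled [2] gave a $(1+\varepsilon)$-approximation that takes linear time for fixed $d$ and $\varepsilon$. Xiao [3] studied sensitivities and coresets for circles in the plane. The construction in [1] repeatedly removes $d+2$ points that determine a thinnest enclosing annulus, using the algorithm of Agarwal, Har-Peled and Varadarajan [4]. We use the standard linearization of spheres, as in [4], but compute no annuli.

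#### 1.1.2. Sensitivity Sampling

The *sensitivity* of a point is the largest fraction of the cost that it can contribute. Sampling by sensitivity was developed in [5–7], and [1] invokes the general theorem of [7]. We prove directly the case that we need. The method, which approximates all level sets and then integrates, comes from that literature.

Varadarajan and Xiao [8] bounded the total sensitivity by a harmonic sum, by peeling off subsets that approximate the maximum distance. Tukan et al. [9] obtain such subsets for robust losses from John ellipsoids and Carathéodory's theorem, at the cost of higher powers of $d$.

#### 1.1.3. Leverage Scores

The closest earlier idea is due to Clarkson, Wang and Woodruff [10, Section 2.1]. To find the influential rows in Tukey regression, they delete all rows of leverage $\Omega(1/\alpha)$ and repeat this $\alpha$ times. This removes $O(d\alpha^2)$ rows, which they improve to $\widetilde O(d\alpha)$ by random partitioning.

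Building on this, Musco, Musco, Woodruff and Yasuda [11] proved that losses of at most quadratic growth have total sensitivity $O(d\log n)$. Their fast randomized algorithm returns bounds whose sum has a further logarithmic factor. For a broad class of fixed losses, Jambulapati et al. [12] obtain samples of size nearly linear in $d$ by chaining.

Thus a sensitivity bound of order $d\log n$ is not in itself new. What we have not found elsewhere is the rule of deleting a point when its *accumulated* score reaches one, and the analysis that this rule allows. Raising charges until a constraint becomes tight is familiar from primal–dual algorithms [13].

### 1.2. Coreset Definition

A coreset is a reweighted subset of the input that gives every sphere the correct cost up to relative error $\varepsilon$. Definition 1 below is the formal version, and agrees with [1].

### 1.3. Main Contribution

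For $n$ unweighted points, the bounds stated in [1, Theorem 2] are

$$\text{size } m_0=O\!\left(\frac{d^2\log^2 n\,\log(1/\delta)}{\varepsilon^2}\right),\qquad \text{time } O\!\left(dn^2+\frac{n}{d\varepsilon^{3d}}+m_0\right),\tag{1}$$

with success probability at least $1-\delta$. As usual, $\log(1/\delta)$ is read here as at least a positive constant. Theorem 1 implies (1) in every dimension. It also removes the term $n/(d\varepsilon^{3d})$ and improves the dependence on $\delta$.

The proof in [1] rests on a geometric optimization algorithm and a general sampling theorem. Ours uses neither, and it needs none of the ellipsoids, random partitions or chaining in [9–12]. The sensitivity bound comes from estimating one sum in two ways.

Two points in the wording of [1, Theorem 2] have to be changed.

- It names a particular algorithm, and that algorithm can fail (Section 3.1). We prove the guarantees for a different algorithm.
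- Its algorithm accepts a weight function, but for arbitrary weights no coreset meets the size bound in (1) (Section 3.2). Our bound for weighted input depends logarithmically on the spread of the weights.

### 1.4. Overview

Sections 2.1 and 2.2 fix notation and recall standard facts. Section 2.3 gives the algorithms, and Section 2.4 contains the whole proof. Section 3 gives the two examples, which the proof does not use. Section 4 concludes.

## 2. Methods

### 2.1. Median-Sphere

#### 2.1.1. Notation

Let $P\subseteq\mathbb{R}^d$ consist of $n\ge2$ points with weights $u:P\to(0,\infty)$. Points of weight zero can be discarded beforehand. Put

$$D=d+2,\qquad W=\frac{\sum_{p\in P}u(p)}{\min_{p\in P}u(p)}.$$

Unweighted input means $u\equiv1$, and then $W=n$. For the sphere $S$ with center $x\in\mathbb{R}^d$ and radius $r\ge0$, write

$$\operatorname{dist}(p,S)=\big|\,\|p-x\|-r\,\big|,\qquad \operatorname{cost}(P,u,S)=\sum_{p\in P}u(p)\operatorname{dist}(p,S).$$

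Running time counts operations on real numbers, including square roots and uniform random draws.

#### 2.1.2. Problem Statement

We seek a small set $C$ with the following property.

**Definition 1** (Coreset). A subset $C\subseteq P$ with weights $w:C\to(0,\infty)$ is an *$\varepsilon$-coreset* of $(P,u)$ if every sphere $S$ satisfies

$$|\operatorname{cost}(C,w,S)-\operatorname{cost}(P,u,S)|\le\varepsilon\operatorname{cost}(P,u,S).$$

### 2.2. Leverage Scores and Two Standard Facts

Let $V$ be the space of functions $p\mapsto\alpha\|p\|^2+\langle y,p\rangle+\beta$. It has dimension $D$. For a nonempty set $R\subseteq P$, give the functions on $R$ the inner product $\langle g,h\rangle_R=\sum_{p\in R}u(p)g(p)h(p)$.

**Definition 2** (Score). Let $B$ be an orthonormal basis for the restriction of $V$ to $R$. The *score* of $p\in R$ is $K_R(p)=\sum_{b\in B}b(p)^2$.

The product $u(p)K_R(p)$ is the usual leverage score. We have

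$$\sum_{p\in R}u(p)K_R(p)\le D,\qquad g(p)^2\le K_R(p)\,\|g\|_R^2\quad(g\in V,\ p\in R).\tag{2}$$

Indeed, the first sum equals $|B|$. The second inequality is Cauchy–Schwarz applied to $g(p)=\sum_b\langle g,b\rangle_R\,b(p)$. Taking $g=1$ shows that all scores are positive.

The following two facts are the only results that we quote.

**Fact 1** (Bernstein's inequality [14]). If $\hat\theta$ is the average of $m$ independent Bernoulli variables of mean $\theta$, then for every $\eta>0$,

$$\Pr\big[|\hat\theta-\theta|>\eta\big]\le2\exp\!\left(-\frac{m\eta^2}{2\theta+2\eta/3}\right).$$

**Fact 2** (Sauer's lemma [15] for halfspaces). Given $v_1,\dots,v_n\in\mathbb{R}^k$, there are at most $(n+1)^k$ sets of the form $\{j:\langle y,v_j\rangle>0\}$ with $y\in\mathbb{R}^k$.

### 2.3. Algorithms

#### 2.3.1. Overview of Algorithm 1

Each point carries a charge that starts at zero and grows at a rate equal to its current score. When a charge reaches one, that point leaves and the scores are updated. The output is the order of departure.

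---

**Algorithm 1:** ORDER$(P,u)$

**Input:** A set $P$ of $n$ points with positive weights $u$.
**Output:** An ordering $p_1,\dots,p_n$ of $P$.

1. Set $R_1:=P$, and $c(p):=0$ for every $p\in P$.
2. For $i=1,\dots,n$:
   - Compute the scores $K_i:=K_{R_i}$.
   - Set $\lambda_i:=\min_{p\in R_i}(1-c(p))/K_i(p)$, and let $p_i$ be any minimizer.
   - Add $\lambda_iK_i(p)$ to $c(p)$ for every $p\in R_i$.
   - Set $R_{i+1}:=R_i\setminus\{p_i\}$.
3. Return $p_1,\dots,p_n$.

---

Charges never exceed one, so $\lambda_i\ge0$. Each point leaves with charge exactly one:

$$\sum_{i\le k}\lambda_iK_i(p_k)=1\qquad(k=1,\dots,n).\tag{3}$$

#### 2.3.2. Overview of Algorithm 2

The coreset is a random sample that favors the points that leave early. For unweighted input, $p_j$ is drawn with probability proportional to $1/j$.

---

**Algorithm 2:** SAMPLE$(P,u,\varepsilon,\delta)$

**Input:** A set $P$ of $n$ points with positive weights $u$, and $\varepsilon,\delta\in(0,1)$.
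**Output:** A weighted subset $(C,w)$.

1. Set $(p_1,\dots,p_n):=$ ORDER$(P,u)$.
2. Set $u_j:=u(p_j)$, $\ U_j:=u_1+\dots+u_j$, $\ H:=\sum_j u_j/U_j$ and $T:=3DH$.
3. Set $m:=\big\lceil 10\,T\varepsilon^{-2}\big(3(d+4)\ln(n+1)+\ln(2/\delta)\big)\big\rceil$. If $m\ge n$, return $(P,u)$.
4. Draw $m$ points independently from the distribution $\mu(p_j)=u_j/(HU_j)$.
5. Return the set $C$ of drawn points, where each draw of $p_j$ contributes $HU_j/m$ to $w(p_j)$.

---

### 2.4. Analysis

**Theorem 1.** *Let $P$ be a set of $n\ge2$ points in $\mathbb{R}^d$ with positive weights $u$, and let $\varepsilon,\delta\in(0,1)$. Algorithm 2 takes $O(dn^2)$ time and returns a pair $(C,w)$ with*

$$|C|=O\!\left(\frac{d\log W\,\big(d\log n+\log(1/\delta)\big)}{\varepsilon^2}\right).$$

*With probability at least $1-\delta$, this pair is an $\varepsilon$-coreset of $(P,u)$. For unweighted input $W=n$, so the bounds (1) hold.*

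**Proof of Theorem 1.**

**Size.** For $j\ge2$ we have $u_j/U_j=1-U_{j-1}/U_j\le\ln(U_j/U_{j-1})$. Hence $H\le1+\ln W$, and the bound follows from $|C|\le m$.

**Running time.** Gram–Schmidt on $D$ vectors in $\mathbb{R}^n$ gives the first orthonormal basis in $O(Dn^2)$ time.

To pass from $R_i$ to $R_{i+1}$, rotate the first basis vector with each of the others in turn, so that all but the first vanish at $p_i$. After $p_i$ is deleted, the vectors are still orthogonal, and only the first can have changed its norm. Normalize it, or discard it if it is zero. Each of the $n$ rounds therefore takes $O(Dn)$ time. Sampling makes fewer than $n$ draws, each in $O(n)$ time.

**Accuracy.** We may assume that $m<n$.

*Step 1: Double counting.* Let $g\in V$ and write $g_k=g(p_k)$. We claim that whenever $g_j\ne0$,

$$\frac{U_j}{D}\ \le\ \sum_{i\le j}\lambda_i\ \le\ \sum_{k=1}^n u_k\min\Big\{1,\frac{g_k^2}{g_j^2}\Big\}.\tag{4}$$

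For the left inequality, multiply (3) by $u_k$, sum over $k\le j$, and use (2):

$$U_j=\sum_{i\le j}\lambda_i\sum_{k=i}^{j}u_kK_i(p_k)\le D\sum_{i\le j}\lambda_i .$$

For the right inequality, put

$$X_i=\|g\|_{R_i}^2=\sum_{k\ge i}u_kg_k^2,\qquad A_k=\sum_{i\le\min\{j,k\}}\frac{\lambda_i}{X_i}.$$

Here $X_i>0$ for $i\le j$, because $g_j\ne0$. By (2) we have $g_k^2/X_i\le K_i(p_k)$ for $i\le\min\{j,k\}$, so (3) gives $g_k^2A_k\le1$ for every $k$. In particular, $A_k\le A_j\le1/g_j^2$. Therefore

$$\sum_{i\le j}\lambda_i=\sum_{i\le j}\frac{\lambda_i}{X_i}\sum_{k\ge i}u_kg_k^2=\sum_{k=1}^n u_k\,g_k^2A_k\le\sum_{k=1}^n u_k\min\Big\{1,\frac{g_k^2}{g_j^2}\Big\}.$$

*Step 2: Sensitivity.* We show that for every sphere $S$ and every $j$,

$$U_j\operatorname{dist}(p_j,S)\le3D\operatorname{cost}(P,u,S).\tag{5}$$

Let $S$ have center $x$ and radius $r$, and write $f_k=\operatorname{dist}(p_k,S)$. The function $g(p)=\|p-x\|^2-r^2$ belongs to $V$, and

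$$|g_k|=f_k\,(\|p_k-x\|+r).$$

We may assume that $f_j>0$, so that $g_j\ne0$. If $f_k\le f_j$, then

$$\|p_k-x\|+r\le2r+f_k\le2r+f_j\le3(\|p_j-x\|+r),$$

and hence $\min\{1,g_k^2/g_j^2\}\le|g_k/g_j|\le3f_k/f_j$. If $f_k>f_j$, the minimum is again at most $3f_k/f_j$, since it is at most one. Substituting in (4) gives (5).

*Step 3: The sample approximates all level sets.* For a sphere $S$ and $\tau\ge0$, let

$$L(S,\tau)=\{p_j: U_j\operatorname{dist}(p_j,S)>\tau\}.$$

With $s_j=1/U_j$, the point $p_j$ lies in this set exactly when

$$\|p_j-x\|^2>(r+\tau s_j)^2,\quad\text{or}\quad\big(\,r-\tau s_j>0\ \text{ and }\ \|p_j-x\|^2<(r-\tau s_j)^2\,\big).$$

Each of these three inequalities is strict and linear in the fixed vector $(1,p_j,\|p_j\|^2,s_j,s_j^2)\in\mathbb{R}^{d+4}$. By Fact 2, there are at most $(n+1)^{3(d+4)}$ level sets as $S$ and $\tau$ vary.

Let $\hat\mu(L)$ be the fraction of draws that land in $L$, and consider the inequality

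$$|\hat\mu(L)-\mu(L)|\le\frac{\varepsilon}{2}\Big(\mu(L)+\frac1T\Big).\tag{6}$$

Put $a=\mu(L)+1/T$ and apply Fact 1 with $\eta=\varepsilon a/2$. The denominator there is at most $7a/3$. So for a fixed $L$, inequality (6) fails with probability at most

$$2e^{-3m\varepsilon^2a/28}\le2e^{-m\varepsilon^2/(10T)}\le\delta\,(n+1)^{-3(d+4)}.$$

Thus, with probability at least $1-\delta$, inequality (6) holds for all level sets. Assume that it does.

*Step 4: Integration.* Fix any sphere $S$ and let $F=\operatorname{cost}(P,u,S)$. By (5), the set $L(S,\tau)$ is empty for $\tau\ge3DF$. The definitions of $\mu$ and $w$ then give

$$F=H\int_0^{3DF}\mu(L(S,\tau))\,d\tau,\qquad \operatorname{cost}(C,w,S)=H\int_0^{3DF}\hat\mu(L(S,\tau))\,d\tau .$$

Subtracting, and using (6) and $T=3DH$, we obtain

$$|\operatorname{cost}(C,w,S)-F|\le\frac{\varepsilon}{2}\Big(F+\frac{3DHF}{T}\Big)=\varepsilon F.\qquad\square$$

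## 3. Examples

These examples justify the two changes described in Section 1.3.

### 3.1. Peeling Thinnest Annuli Can Fail

Let $P$ be the unweighted set consisting of $z=(-1,0)$ and $n-1$ points of the unit circle within distance $1/(4n)$ of $e=(1,0)$.

Every $\tfrac12$-coreset contains $z$. To see this, suppose that $z\notin C$. The sphere of radius zero at $z$ has cost at most $2n$ on $P$, and every point of $C$ is at distance at least one from it. So the total weight of $C$ is at most $3n$. The sphere of radius zero at $e$ then has cost at most $3/4$ on $C$ but at least $2$ on $P$, a contradiction.

Now run Algorithms 2 and 3 of [1]. While at least three points remain, their thinnest sphere is the unit circle, so every choice in Algorithm 3 is a tie. The ties may be broken so that $z$ falls in the last layer, where it receives the smallest sampling probability. It is then among $m$ distinct sampled points with probability at most $m/(n-m)$. For $\varepsilon=\delta=\tfrac12$ we have $m=O(\log^2n)$, so the success probability tends to zero, however the sample is weighted.

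### 3.2. The Size Must Depend on the Weights

For every $n$, there is a weighted set of $n$ points in the plane such that every $\tfrac12$-coreset contains all of them. Geometric progressions are a known source of such lower bounds (see [16, Theorem 12], and [3] for earlier work on circles), and we claim no novelty for the idea.

Let $b=101$, $q_j=(b^{2j},0)$ and $u(q_j)=b^{-3j}$ for $j=1,\dots,n$. Let $S_i$ have center $(0,b^{2i})$ and radius $b^{2i}$, and put

$$c_{ij}=b^i\,u(q_j)\operatorname{dist}(q_j,S_i).$$

Then $c_{ii}=\sqrt2-1$. Since $\sqrt{t^2+r^2}-r\le\min\{t,t^2/r\}$ for $t,r>0$, we also have $c_{ij}\le b^{-|i-j|}$. Hence $\sum_{j\ne i}c_{ij}\le0.02$.

Given a $\tfrac12$-coreset, let $y_j=w(q_j)/u(q_j)$, with $y_j=0$ if $q_j\notin C$. Testing on $S_i$ gives

$$0.2\le\sum_jc_{ij}y_j\le0.66\qquad\text{for every }i.$$

The upper bound forces $y_i<2$ for every $i$. If some $y_i$ were zero, the $i$-th sum would be at most $0.04$, contradicting the lower bound. So $|C|=n$. In this example $\log W=\Theta(n)$, so the factor $\log W$ in Theorem 1 cannot be replaced by $\log n$.

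## 4. Conclusions

The coreset bounds of [1] for unweighted points follow from one deterministic ordering, in which the $j$-th point contributes at most a $3(d+2)/j$ fraction of the cost of any sphere. The geometry of spheres enters only in Step 2 and in the count of level sets. Inequality (4) holds for any $D$-dimensional space of functions with no common zero on $P$, so it may be useful for other shapes. A natural further question is whether an ordering with a comparable guarantee can be computed in time nearly linear in $n$.
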